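# Sample complexity of least squares identification from repeated experiments, without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much data least squares identification needs when the true system may lie outside the model class and nothing is assumed about its memory. The data are $R$ independent records of a scalar input and a scalar output, each of length at least $2n$, with $N$ samples in all. The signals are weakly stationary with nonsingular covariance, and all linear combinations of a record have bounded kurtosis. We show that the least squares ARX estimate of order $n$, followed by a refit of its noise model, predicts within a factor $1+K$ of the best ARX model of order $n$. At fixed kurtosis and confidence, $K$ is of order $(1+n^2/N)/R$ up to logarithms, provided that $K\le1$. No method that returns an ARX model, of any order, improves on this rate by more than logarithms. In particular, the number of experiments need only grow polylogarithmically with $n$. This is impossible for methods that must return a model of order $n$. We also give a bound that is uniform in the parameters, and an extension to general linear models.

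**Keywords:** Least squares system identification, Finite sample properties, Repeated experiments, ARX models, Displacement rank, General linear models.

## 1 Introduction

Least squares (LS) identification selects the parameter $\hat\theta$ that minimises the average $V_N(\theta)$ of the squared prediction errors $\epsilon^2(t,\theta)$. The quality of the resulting model is measured by

$$V(\theta)=E\epsilon^2(t,\theta).$$

How much data is needed before a small value of $V_N$ implies a small value of $V$, if the true system may lie outside the model class?

Weyer, Williamson and Mareels (1995) obtained a sample size quadratic in the model order $n$. They used two hypotheses. One is a bound on a ratio of moments. The other is that the input is iid and that observations a known distance apart are nearly independent. Through the second hypothesis their sample size depends on the slowest pole of the system, and it diverges as that pole approaches the unit circle. The memory of a system, however, is among the things that identification is supposed to find out.

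Later results rely on mixing, on a correct model, or on many independent samples.

- Weyer (2000) assumes mixing, and Campi and Weyer (2002) assume a stability margin. Ziemann, Tu, Pappas and Matni (2023) remove the mixing time from the leading term of the error, but need a sample larger than the dimension times a mixing block length. For general regressors, Nagaraj et al. (2020) show that the product of dimension and mixing time is unavoidable in the worst case.
- Simchowitz et al. (2018) need no mixing, but assume that the model is correct. So do Tu, Frostig and Soltanolkotabi (2024), who study repeated experiments. Their general bounds need a number of experiments proportional to the dimension, and they treat fewer experiments when the regressors come from a linear system.
- Results for iid regression, such as Oliveira (2016), can be applied to one data point from each experiment. This needs neither mixing nor a correct model, but it takes of the order of $n/K$ experiments to reach a relative error $K$.

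Here we keep a moment hypothesis and drop every hypothesis about memory. The system may be nonlinear, in closed loop, arbitrarily slow, or not ergodic. One experiment cannot suffice in this generality, so we allow $R$ independent experiments, each of length at least $2n$, with $N$ samples in total. For stationary, nondegenerate data of bounded kurtosis, we show that the best attainable relative excess prediction error is

$$K\asymp\frac1R\left(1+\frac{n^2}{N}\right)\tag{1}$$

up to logarithms, at fixed confidence and in the range $K\le1$. Once $N\ge n^2$, identifying $2n$ parameters therefore takes essentially no more experiments than estimating one mean.

The rate is attained by the ordinary LS estimate together with a filter applied to its residuals. The filter raises the order of the noise model and leaves the estimated transfer function unchanged. Without such an increase of order, at least of the order of $\sqrt n$ experiments are necessary, however long they are. To our knowledge, no earlier bound under such hypotheses allows a number of experiments sublinear in $n$.

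The main step is a matrix fourth moment inequality for weighted Toeplitz data matrices, valid for every spectrum (Lemma A.2). Several ingredients come from elsewhere. The weights are a form of operator scaling (Gurvits (2004)). Applying rational functions to a displacement equation is standard for structured matrices, see Beckermann and Townsend (2017). Balancing a point set by a conformal map before cutting it is due to Miller, Teng, Thurston and Vavasis (1997). Squared filters, filters built from projections, and the quadratic cost of causal annihilating filters occur in the adaptive denoising theory begun by Juditsky and Nemirovski, see Ostrovskii (2024).

Section 2 contains the assumptions and the results for ARX models. Section 3 treats general linear models, and Section 4 concludes. The proofs are in the appendix.

## 2 ARX models

Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change, and $\ell=\ln N$. We write $\int f$ for $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and $|D|$ for the corresponding measure of a set of frequencies. A polynomial in the backward shift $q^{-1}$ is *monic* if its constant term is 1.

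**Framework for Identification**

**F1** The process $(u(t),y(t))_{t\in\mathbb Z}$ has second moments that are invariant under time shifts. The data are $R$ independent copies, called *records*, of $(u(t),y(t))_{t=1}^T$. Here $T\ge2n$ and $N=RT$. The second moment matrix of a record is nonsingular.

**F2** *Bounded ratio of means.* Every linear combination $\xi$ of the variables in a record satisfies
$$E\xi^4\le\kappa\,(E\xi^2)^2 .$$

**F3** An ARX model of order $n$ has prediction error
$$\epsilon(t,\theta)=A(q^{-1})y(t)-B(q^{-1})u(t),$$
where $A=1+a_1q^{-1}+\dots+a_nq^{-n}$ and $B=b_1q^{-1}+\dots+b_nq^{-n}$. The vector $\theta\in\mathbb R^{2n}$ of coefficients is unrestricted.

**F4** The empirical criterion $V_N(\theta)$ is the average of $\epsilon^2(t,\theta)$ over the records and the $L=T-n$ times $n<t\le T$. For a monic polynomial $g$, put
$$V(g,\theta)=E\big(g(q^{-1})\epsilon(t,\theta)\big)^2,\qquad V_n^*=\min_\theta V(1,\theta).$$

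**End Framework**

Thus $V(g,\theta)$ is the expected criterion of the ARX model $(gA,gB)$, whose transfer function is still $B/A$. An estimated model is held fixed in this expectation, so it is evaluated on a new experiment. No bound on the conditioning of the matrix in **F1** is used.

Assumption **F2** is the moment condition of Weyer, Williamson and Mareels with $p=2$, imposed on all linear combinations of a record and not only on prediction errors of order $n$.

**Example.** Assumption **F2** holds with $\kappa=3$ for Gaussian data. It holds with $\kappa=\max(3,\kappa_0)$ for any stable linear system driven by independent, zero mean variables of kurtosis at most $\kappa_0$. By Gaussian hypercontractivity, it holds with $\kappa=9^D$ when $u$ and $y$ are Volterra series of degree $D$ in Gaussian signals. In each case the memory can be arbitrarily long. ∎

### 2.1 A uniform upper bound

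The first result bounds the filtered criterion by the ordinary empirical criterion.

**Theorem 2.1** *Assume* **F1**–**F4**. *Let $0<K\le1$, $0<\eta<1$ and $h=C\kappa\ell^4\ln(N/\eta)/K^2$. Suppose that*
$$R\ge h,\qquad T\ge \frac{C\ell}{K}\Big(1+\frac{nh}{R}\Big)^2 .$$
*Then there is a monic polynomial $g$ of degree less than $L$, depending on the system but not on the data, such that with probability at least $1-\eta$*
$$V(g,\theta)\le(1+K)V_N(\theta)\quad\text{for all }\theta .$$

**Proof.** See Appendix A.2. ∎

With $R\ll n$ records and slow dynamics, $V(1,\theta)$ can exceed $V_N(\theta)$ by an arbitrary factor. The proof shows that, up to factors of $h$, the unseen error is confined to about $n/R$ waveforms. One filter suppresses them for all $\theta$, at a relative cost of about $(n/R)^2/T$.

### 2.2 The least squares estimate

We now construct a filter from the data, and obtain a sharper dependence on $K$ at the LS estimate.

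For a real symmetric $k\times k$ matrix $Q$ define
$$W_Q(\omega)=\frac1k\sum_{s,t}Q_{st}e^{i\omega(s-t)} .$$
If $0\preceq Q\preceq I$, then $0\le W_Q\le1$ and $\int(1-W_Q)=\operatorname{tr}(I-Q)/k$. By the Fejér–Riesz theorem, every positive even trigonometric polynomial $W$ has a factorisation
$$W=|g|^2\exp\textstyle\int\ln W,\tag{2}$$
where $g$ is real, monic and of the same degree.

We also need a partition of the frequency axis. Put $s=\lceil L/3\rceil$, $p=\lceil10\ell\rceil$ and $m=\lceil s/p\rceil$. For $1\le j\le m$ let $I_j=\{(j-1)\pi/m\le|\omega|<j\pi/m\}$. Let $\psi_j$ be the convolution of the indicator of $I_j$ with the kernel
$$\left(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\right)^{2p},$$
normalised to have integral 1. The $\psi_j$ are positive, even, of degree less than $s$, and sum to 1.

Divide the records into three groups of $R_0=\lfloor R/3\rfloor$.

1. On the first group, compute an LS estimate $\hat\theta$ and the minimum value $v$ of the empirical criterion. If $v=0$, stop with $\hat g=1$. Write $\epsilon(1),\dots,\epsilon(L)$ for the prediction errors of $\hat\theta$ in a record.
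2. For each record of the second group, form the $s\times s$ Hankel matrix $H_{ij}=\epsilon(i+j-1)/\sqrt{N^6v}$. Let $\hat G$ be the average of $H^2$, and put $\hat Q=(I+\hat G)^{-1}$ and $W_0=W_{\hat Q}^2$.
3. Factor $\psi_jW_0=|f_j|^2$, with $f_j$ real of degree less than $L$. Each record of the third group gives one value $(f_j(q^{-1})\epsilon(L))^2$. Let $\hat\mu_j$ be the median of the means of these values over $\lceil16\ell\rceil$ disjoint subgroups of the largest possible equal size. Call $j$ *heavy* if $\hat\mu_j>160\ell v/m$, and *light* otherwise.
4. Put $W_1=\sum_{\rm light}\psi_j+N^{-8}\sum_{\rm heavy}\psi_j$. Let $\hat g$ be the monic factor of $W_0W_1$ in (2).

The resulting ARX model has order less than $T$. The procedure does not use $\kappa$, the confidence level, or any property of the system.

**Theorem 2.2 (Upper bound)** *Assume* **F1**–**F4**, *let $0<\eta<1$, and suppose that*
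$$K=\frac CR\left(\frac{\kappa\ell^8}{\eta}+\kappa^2\ell^{11}\frac{n^2}{N}\right)\le1 .$$
*Then $V(\hat g,\hat\theta)\le(1+K)V_n^*$ with probability at least $1-\eta$.*

**Proof.** See Appendix A.3. ∎

### 2.3 Sample complexity

A *method* is any measurable, possibly randomised, map from the data to ARX models of finite order. Let $\hat V$ be the expected criterion of the model that it returns.

**Theorem 2.3 (Lower bound)** *Fix $n$, $R$ and $T\ge2n$.*

*(i) For every method there is a process satisfying* **F1** *and* **F2** *with $\kappa=12$ for which, with probability at least $1/3$,*
$$\frac{\hat V}{V_n^*}\ge1+\frac{c_0}{R}\Big(1+\frac{n^2}{N\ell}\Big).$$

*(ii) If $n\ge17R$ and the method returns only models of order at most $k$, there is such a process for which, with probability at least $1/3$,*
$$\frac{\hat V}{V_n^*}\ge1+\frac{c_0n^2}{R^2k}.$$

**Proof.** See Appendix A.4. ∎

For fixed $\kappa\ge12$ and $\eta<1/3$, Theorems 2.2 and 2.3 establish (1). Up to logarithms, a relative error $K\le1$ can be guaranteed if and only if
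$$R\gtrsim\frac1K\qquad\text{and}\qquad N\gtrsim\frac{n^2}{RK}.$$
At fixed $K$, the sample complexity is quadratic in $n$ when $R$ is as small as possible. It then falls in inverse proportion to $R$, until the constraint $T\ge2n$ becomes active.

### 2.4 Remarks

*The filter is necessary.* Taking $k=n$ in Theorem 2.3(ii) gives an excess of at least $c_0n/R^2$ for every record length. This applies to unfiltered LS and to all its regularised variants of order $n$.

*The lag structure is essential.* Consider the regressor $\phi(t)=\xi w(t)$, where $w$ is scalar Gaussian white noise and $\xi$ is a standard Gaussian vector drawn once per experiment. It is stationary and has bounded kurtosis, but each record excites only one direction. Lemma A.2 limits this behaviour when the regressors are lags of two signals.

## 3 General linear models

Consider the models
$$\mathsf A(q^{-1})y(t)=\frac{\mathsf B(q^{-1})}{\mathsf F(q^{-1})}u(t)+\frac{\mathsf C(q^{-1})}{\mathsf D(q^{-1})}e(t).$$
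All five polynomials have degree at most $n_0$, the polynomial $\mathsf B$ has no constant term, and the others are monic. We require $\mathsf C$ and $\mathsf F$ to be asymptotically stable, with no stability margin. This covers ARMAX, output error and Box–Jenkins models. Let $V^{\rm gen}$ be the infimum of the expected squared prediction error over the class.

**Theorem 3.1** *Under* **F1**, *if $n\ge16n_0$ then*
$$V_n^*\le\exp(Cn_0^2\ln n/n)\,V^{\rm gen}.$$
*Consequently, assume* **F1**–**F4** *with $0<K\le1$ and $n=\lceil Cn_0^2K^{-1}\ln(2n_0/K)\rceil$. If $N\ge n^2$ and $R\ge C\kappa^2\ell^{11}/(\eta K)$, then $V(\hat g,\hat\theta)\le(1+K)V^{\rm gen}$ with probability at least $1-\eta$.*

**Proof.** See Appendix A.5. ∎

The number of experiments again depends on the order only through logarithms. We do not claim that the total sample size in this theorem is optimal.

## 4 Conclusions

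For repeated experiments on a stationary, nondegenerate process, a bound on the kurtosis is enough to make least squares identification reliable, provided that the noise model is refitted. Neither the slowest pole nor a mixing rate enters. For records of length at least $2n$, at fixed kurtosis and confidence, the optimal relative excess error is $(1+n^2/N)/R$ up to logarithms, in the range where it is small. The powers of the logarithm and the dependence on $\kappa$ and $\eta$ have not been optimised, and we have not studied the procedure in finite precision.

## A Proofs

Put $d=2n+1\le3L$ and
$$x(t)=(y(t),\dots,y(t-n),u(t-1),\dots,u(t-n))^\top .$$
Then $\epsilon(t,\theta)=c^\top x(t)$ for a vector $c$ with first entry 1. For any $c\in\mathbb R^d$, let $\nu_c$ be the spectral measure of $c^\top x$.

Let $X$ be the $L\times d$ matrix with rows $x(t)^\top$, $n<t\le T$. Write $\Sigma_Q=EX^\top QX$, and $\hat\Sigma_Q$ for the average of $X^\top QX$ over the records in use. Then
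$$c^\top\Sigma_Qc=L\int W_Q\,d\nu_c,\qquad c^\top\hat\Sigma_Ic=LV_N(\theta).\tag{3}$$

A random vector or matrix is called *linear* if its entries are fixed linear combinations of the variables in one record. By Minkowski's inequality, **F2** gives $E\|w\|^4\le\kappa(E\|w\|^2)^2$ for every real or complex linear vector $w$.

### A.1 Four lemmas

The first lemma bounds the price of a filter.

**Lemma A.1** *Let $Q$ be $k\times k$, with $0\preceq Q\preceq I$ and $\operatorname{tr}(I-Q)\le r\le k/4$. Then*
$$-\int\ln W_Q\le Cr(1+r)\frac{\ln(2k)}k .$$

**Proof.** The set $D=\{W_Q<1/2\}$ has measure at most $b=2r/k$. Outside $D$ we have $-\ln W_Q\le2(1-W_Q)$, which contributes at most $b$.

The matrix $Q$ has $j\le2r$ eigenvalues below $1/2$. Choose a unit vector $w$, supported on the first $j+1$ coordinates and orthogonal to their eigenvectors. Then $Q\succeq ww^\top/2$. Regarding $w$ as a polynomial of degree at most $j$, we get $W_Q\ge|w|^2/(2k)$.

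Let $z_i$ be the roots of $w$, and $\zeta_i$ nearest points to them on the unit circle. For $|z|=1$,
$$\tfrac12\max(1,|z_i|)\,|z-\zeta_i|\le|z-z_i|\le2\max(1,|z_i|).$$
Since $\sup_{|z|=1}|w(z)|\ge1$, it follows that $|w(z)|\ge4^{-j}\prod_i|z-\zeta_i|$.

The set $\{|z-\zeta_i|\le t\}$ has measure at most $t/2$. Hence $\int_D\ln(1/|z-\zeta_i|)\le b\ln(e/(2b))$, and
$$-\int_D\ln W_Q\le b\big(\ln(2k)+j\ln16\big)+2jb\ln(e/(2b)).$$
If $j\ge1$ then $b\ge1/k$. The lemma follows. ∎

Let $Z$ be a real linear matrix, and let $G_1,G_2$ be deterministic positive definite matrices of matching sizes. We call $Y=G_1^{-1/2}ZG_2^{-1/2}$ *shift structured* if there are deterministic linear maps $S_1,S_2$ with the following properties:

- $S_i$ is defined on a subspace of codimension at most 2;
- $S_i$ preserves the quadratic form of $G_i$ and has no complex eigenvector;
- $(S_1f)^\top Zc=f^\top Z(S_2c)$ whenever $f$ and $c$ lie in the respective domains.

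We use two instances.

(a) $Z=X$, the matrix $G_1$ is Toeplitz, and $G_2=\Sigma_Q$. Here $(S_1f)_t=f_{t+1}$, with last entry zero, on the vectors with $f_1=0$. The map $S_2$ increases all lags by one, on the vectors whose two coefficients of lag $n$ vanish. It preserves $\nu_c$, and hence the form (3).

(b) $Z$ is a square Hankel matrix and $G_1=G_2$ is Toeplitz. Both maps are the downward shift, on the vectors whose last entry vanishes.

**Lemma A.2** *Let $Y$ be shift structured, with at most $N$ rows and at most $N$ columns. Suppose that $EYY^\top\preceq\gamma I$ and $EY^\top Y\preceq\gamma I$. Then every linear vector $w$ satisfies*
$$E\|Y^\top w\|^2\le\gamma\beta\,E\|w\|^2,\qquad\text{where }\beta=C\kappa\ell^4\ge1 .$$

**Proof.** *A conformally invariant inequality.* In orthonormal coordinates for $G_1$ and $G_2$, extend $S_1$ and $S_2$ to orthogonal maps. This gives orthogonal matrices $U_1,U_2$ such that the bilinear form of $U_1Y-YU_2$ vanishes on a product of two fixed subspaces of codimension at most 2. An eigenspace of an extension meets the domain of $S_i$ only at zero. Hence all eigenvalues of $U_1$ and $U_2$ have multiplicity at most 2.

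Let $\varphi(z)=(z-a)/(1-\bar az)$ with $|a|<1$. The matrices $\varphi(U_i)$ are unitary, and
$$D:=\varphi(U_1)Y-Y\varphi(U_2)=(1-|a|^2)(I-\bar aU_1)^{-1}(U_1Y-YU_2)(I-\bar aU_2)^{-1}.$$
So $(I-P_1)D(I-P_2)=0$ for some deterministic orthogonal projections $P_1,P_2$ of rank at most 2. The two covariance bounds give, in the Frobenius norm,
$$E\|D\|_F^2\le E\|P_1D\|_F^2+E\|DP_2\|_F^2\le8\gamma+8\gamma .$$

Express $Y$ and $w$ in unitary eigenbases of $U_1$ and $U_2$, with eigenvalues $z_i$ and $z_j'$. Put $a_{ij}=(E|Y_{ij}|^2)^{1/2}$. Then $\sum_ja_{ij}^2\le\gamma$ for each $i$, and for every automorphism $\varphi$ of the disc,
$$\sum_{i,j}a_{ij}^2\,|\varphi(z_i)-\varphi(z_j')|^2\le16\gamma.\tag{4}$$

*The norm of $(a_{ij})$.* Fix nonnegative unit vectors $f$ and $f'$. For a set $S$ of row and column indices, put
$$\mathcal B(S)=\sum_{i,j\in S}a_{ij}f_if_j',\qquad \mathcal M(S)=\sum_{i\in S}f_i^2+\sum_{j\in S}f_j'^2 .$$
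If $\#S<48$, the Cauchy–Schwarz inequality gives $\mathcal B(S)\le4\sqrt\gamma\,\mathcal M(S)$.

Suppose that $\#S\ge48$. Place each index at its eigenvalue, so that at most four indices share a point. Choose three distinct points such that each open arc between them contains at most $\#S/3$ indices. Map them to the cube roots of unity by an automorphism $\varphi$. After this map, any arc shorter than $2\pi/3$ contains at most $2\#S/3+4\le3\#S/4$ indices.

Let $0<\rho\le1/2$. Cut the image circle into four equal arcs and extend each by $\rho$ in the positive direction. Let $S^1,\dots,S^4$ be the sets of indices in the extended arcs. Each has at most $3\#S/4$ elements. By averaging over rotations, we can choose the cut so that $\sum_k\mathcal M(S^k)\le(1+\rho)\mathcal M(S)$.

A pair at arc distance at most $\rho$ lies in a common $S^k$. By (4), the sum of $a_{ij}^2$ over all other pairs is at most $40\gamma/\rho^2$. Therefore
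$$\mathcal B(S)\le\frac{4\sqrt\gamma}{\rho}\mathcal M(S)+\sum_{k=1}^4\mathcal B(S^k).$$
Starting from all indices, the recursion ends within $J=\lceil C\ell\rceil$ levels. Take $\rho=1/(2J)$. The total of $\mathcal M$ on each level is then at most $2\sqrt e$. It follows that $\|(a_{ij})\|_{\rm op}\le C\sqrt\gamma\,\ell^2$.

*Conclusion.* By the inequalities of Minkowski and Hölder, and by **F2**,
$$E\|Y^*w\|^2\le\sum_j\Big(\sum_i\|Y_{ij}\|_{L^4}\|w_i\|_{L^4}\Big)^2\le\kappa\sum_j\Big(\sum_ia_{ij}\|w_i\|_{L^2}\Big)^2\le C\kappa\gamma\ell^4E\|w\|^2 .\qquad∎$$

**Lemma A.3** *In Lemma A.2 suppose also that $\gamma\ge1$ and $EY^\top Y\preceq I$. Let $F$ be a fixed orthogonal projection, and let $\hat S$ be the average of $k$ independent copies of $S=Y^\top FY$. For $0<t\le1$,*
$$P\big(\hat S\succeq ES-tI\big)\ge1-N\exp\big(-kt^2/(3\gamma\beta)\big).$$

**Proof.** Lemma A.2 with $w=FYc$ gives $ES^2\preceq\gamma\beta I$. Also $ES-S\preceq I$.

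We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). For independent, centred, symmetric matrices $Z_i\preceq I$ of size at most $N$, with $\|\sum EZ_i^2\|\le\sigma^2$, it states that
$$P\Big(\lambda_{\max}\big(\textstyle\sum Z_i\big)\ge a\Big)\le N\exp\big(-a^2/(2\sigma^2+2a/3)\big).$$
Apply it to the copies of $ES-S$, with $\sigma^2=k\gamma\beta$ and $a=kt$. ∎

The last lemma supplies the weights.

**Lemma A.4** *Let $\gamma\ge1$ and $r=d/\gamma<L$. There is a matrix $0\prec Q\preceq I$ such that*
$$Q^{-1}=I+\Gamma/\gamma,\qquad\Gamma=EX\Sigma_Q^{-1}X^\top .$$
*It satisfies $\operatorname{tr}(Q\Gamma)=d$ and $\operatorname{tr}(I-Q)=r$. For $1\le\alpha\le\gamma$, the matrix*
$$Y_\alpha=(I+\Gamma/\alpha)^{-1/2}X\Sigma_Q^{-1/2}$$
*is shift structured, with $EY_\alpha^\top Y_\alpha\preceq I$ and $EY_\alpha Y_\alpha^\top\preceq\alpha I$.*

**Proof.** For nonzero $f$ and $c$, the variable $f^\top Xc$ is a nontrivial combination of the record, since a product of nonzero polynomials is nonzero. By **F1** and compactness, there is $\lambda>0$ with $\Sigma_Q\succeq\lambda(\operatorname{tr}Q)I$ for all $Q\succeq0$.

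Let $Q\succ0$ have eigenvalues $\lambda_i$ and trace $t$. Then
$$\gamma^{-1}\ln\det\Sigma_Q+\operatorname{tr}Q-\ln\det Q\ge r\ln\lambda+t-(L-r)\ln t+\sum_i\ln(t/\lambda_i).$$
The right side tends to infinity at the boundary of the cone and at infinity. So the left side has a minimiser, and its stationarity equation is $Q^{-1}=I+\Gamma/\gamma$.

Now $\operatorname{tr}(Q\Gamma)=\operatorname{tr}(\Sigma_Q^{-1}\Sigma_Q)=d$ and $I-Q=Q\Gamma/\gamma$. The matrix $\Gamma$ is Toeplitz by **F1**, so $Y_\alpha$ is an instance of (a). The covariance bounds follow from $(I+\Gamma/\alpha)^{-1}\preceq Q$ and $\Gamma(I+\Gamma/\alpha)^{-1}\preceq\alpha I$. ∎

### A.2 Theorem 2.1

Take $\gamma=R/h$, so that $r=d/\gamma\le3nh/R$. The condition on $T$ ensures $r\le L/4$. Let $Q$ be given by Lemma A.4. The same condition and Lemma A.1 give $-\int\ln W_Q\le K/4$.

Apply Lemma A.3 to $Y_\gamma$, with $F=I$ and $t=K/4$. With probability at least $1-\eta$,
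$$\hat\Sigma_I\succeq\hat\Sigma_Q\succeq(1-K/4)\Sigma_Q .$$
Let $g$ be the monic factor of $W_Q$. By (2) and (3), for all $\theta$,
$$V(g,\theta)\le\frac{e^{K/4}}{1-K/4}V_N(\theta)\le(1+K)V_N(\theta).\qquad∎$$

### A.3 Theorem 2.2

Rescale the signals so that $V_n^*=1$. The hypothesis gives $R\ge C\kappa\ell^8/\eta$ with $C$ large. Let $\gamma$ be the largest power of 2 not exceeding $R_0/(600\beta\ell)$. Then
$$r=\frac d\gamma\le\frac{C\kappa\ell^5n}{R},\qquad\frac rL\le\frac{C\kappa\ell^5}{R}.\tag{5}$$
In particular, $\ell^2r/L$ is smaller than any absolute constant that we need. Take $Q$ and $\Gamma$ from Lemma A.4, and put $Y=Y_\gamma$.

**The first group.** Let $c^*$ correspond to the best model, and put $e=Xc^*$, so that $E\|e\|^2=L$. Let $\Lambda=C_1\ell^2$, where the absolute constant $C_1$ is fixed below. Let $F$ project onto the eigenvectors of $Q^{1/2}E[ee^\top]Q^{1/2}$ with eigenvalue at most $\Lambda$, and let $k=\operatorname{rank}(I-F)$. Put
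$$Q'=Q^{1/2}FQ^{1/2},\qquad b=c^{*\top}\Sigma_{I-Q'}c^*,\qquad w=FQ^{1/2}e .$$
Then $\operatorname{tr}(I-Q')\le r+k$, $b\ge\Lambda k$, and $Eww^\top\preceq\Lambda I$.

We first bound $E\|Y^\top w\|^2$ without losing a factor $\gamma$. For $\alpha=1,2,4,\dots,\gamma$, let $P_\alpha$ be the spectral projection of $\Gamma$ for $(\alpha/2,\alpha]$. Extend the first interval to $[0,1]$ and the last to $(\gamma/2,\infty)$.

An eigenvalue above $\alpha/2$ contributes at least $\alpha/3$ to $\operatorname{tr}(Q\Gamma)=d$. Hence $\alpha\operatorname{rank}P_\alpha\le9L$ for every $\alpha$. Moreover $Y^\top P_\alpha w=Y_\alpha^\top w_\alpha$, where
$$w_\alpha=(I+\Gamma/\alpha)^{1/2}Q^{1/2}P_\alpha w,\qquad E\|w_\alpha\|^2\le2\Lambda\operatorname{rank}P_\alpha .$$
Apply Lemma A.2 to each of these at most $C\ell$ terms. This gives $E\|Y^\top w\|^2\le C\ell^2\beta\Lambda L$.

Let $Z=\|\Sigma_Q^{-1/2}(\hat\Sigma_{Q'}-\Sigma_{Q'})c^*\|$. This is the norm of a centred average of $R_0$ independent copies of $Y^\top w$. By Markov's inequality, with probability at least $1-\eta/2$,
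$$Z^2/L\le C\kappa\ell^8/(\eta R).\tag{6}$$

Put $\hat b=c^{*\top}\hat\Sigma_{I-Q'}c^*$. By Lemma A.3 and Chebyshev's inequality, except with probability $2/N+C\kappa/R$,
$$\hat\Sigma_Q\succeq0.9\,\Sigma_Q,\qquad\hat\Sigma_{Q'}\succeq\Sigma_{Q'}-0.1\,\Sigma_Q,\qquad\hat b\le1.2\,b,\qquad v\le2 .\tag{7}$$
The last inequality uses $Lv\le c^{*\top}\hat\Sigma_Ic^*$. From now on we assume (6) and (7).

Let $\hat c=c^*+\Delta$ correspond to $\hat\theta$, and put
$$D_0=\Delta^\top\Sigma_Q\Delta,\qquad D_1=\Delta^\top\hat\Sigma_{Q'}\Delta,\qquad D_2=\Delta^\top\hat\Sigma_{I-Q'}\Delta .$$
By (7), $0.9D_0\le D_1+D_2$. The normal equations give $\Delta^\top\hat\Sigma_I\hat c=0$, and so
$$\Delta^\top\hat\Sigma_{Q'}c^*\le-D_1-D_2+(D_2\hat b)^{1/2}.$$
We also have $2Z\sqrt{D_0}\le5Z^2+0.2D_0$ and $0.3D_0\le(D_1+D_2)/3$. Therefore
$$\begin{aligned}
\hat c^\top\Sigma_{Q'}\hat c&=L-b+2\Delta^\top\Sigma_{Q'}c^*+\Delta^\top\Sigma_{Q'}\Delta\\
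&\le L-b+2Z\sqrt{D_0}+0.1D_0-D_1-2D_2+2(D_2\hat b)^{1/2}\\
&\le L-b+5Z^2-\tfrac53D_2+2(D_2\hat b)^{1/2}\\
&\le L-b+5Z^2+0.6\,\hat b\;\le\;L-b/4+5Z^2 .
\end{aligned}$$

Write $\nu=\nu_{\hat c}$. This calculation and the first part of (7) give
$$\int W_{Q'}\,d\nu\le1-\frac{\Lambda k}{4L}+\frac{5Z^2}L,\qquad0<\int W_Q\,d\nu\le\frac v{0.9}.\tag{8}$$
It remains to show that the computed weight $W_0W_1$ does almost as well as the unknown weight $W_{Q'}$.

**The second group.** Condition on the first group. By Brouwer's theorem on $\{0\preceq P\preceq I\}$, there is a matrix $P$ with
$$P=(I+E[HPH])^{-1}.$$
The matrix $P^{-1}$ is Toeplitz. Thus $\tilde Y=P^{1/2}HP^{1/2}$ is an instance of (b), and $E\tilde Y^2=I-P$.

By Lemma A.3 with $\gamma=1$, the average of $\tilde Y^2$ is at least $I/2-P$, except with probability $1/N$. Since $HPH\preceq H^2$, this gives $I+\hat G\succeq P^{-1}/2$, that is, $\hat Q\preceq2P$. Expanding the trace,
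$$\frac{s^2}{N^6v}\int W_P^2\,d\nu=E\operatorname{tr}(PHPH)=\operatorname{tr}(I-P)\le s .$$
Consequently
$$\int W_0\,d\nu\le4N^6v.\tag{9}$$

Next we bound the price of $W_0$. The eigenvectors of $Q$ with eigenvalue at least $1/2$ span a subspace of codimension at most $2r$. A unit vector $f$ in it satisfies $ff^\top\preceq2Q$. By (8), $E(\sum_t f_t\epsilon(t))^2\le3Lv$.

The vectors of this subspace that are supported on the first $s$ coordinates form a subspace of $\mathbb R^s$ of codimension at most $2r$. Let $\Pi$ be the projection onto it. By stationarity, $E\operatorname{tr}(\Pi\hat G)\le3s^2L/N^6$. Hence $\operatorname{tr}(\Pi\hat G)\le1/N$, except with probability $3/N^2$.

Since $I-\hat Q\preceq I$ and $I-\hat Q\preceq\hat G$, we then have $\operatorname{tr}(I-\hat Q)\le2r+1/N\le s/4$. Lemma A.1 gives
$$-\int\ln W_0\le C\ell\,\frac{r+r^2+1/N}{L}.\tag{10}$$

**The third group.** Condition also on the second group, and put $\mu_j=\int\psi_jW_0\,d\nu$. By **F2** and Chebyshev's inequality, each subgroup mean is within $\mu_j/2$ of $\mu_j$ with probability at least $3/4$. By Hoeffding's inequality, $\mu_j/2\le\hat\mu_j\le2\mu_j$ for all $j$, except with probability $1/N$.

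Put $\lambda=80\ell v/m$. Then $\mu_j>\lambda$ for heavy $j$, and $\mu_j\le4\lambda$ for light $j$. Let $J$ be the number of heavy indices, and define
$$\mathcal S=\sum_j\min(\mu_j,4\lambda)+4v/N^2 .$$
By (9),
$$\int W_0W_1\,d\nu\le\mathcal S-\lambda J.\tag{11}$$

Let $I_j^+$ be the set of frequencies within $2\pi/m$ of $I_j$, so that $|I_j^+|\le5/m$. Before normalisation, the kernel defining $\psi_j$ has maximum 1 and degree less than $s$, so its integral is at least $1/s$. After normalisation it is therefore at most $s4^{-p}\le N^{-12}$ for $2\pi/m\le|\omega|\le\pi$. Thus
$$\sum_{j:\ \omega\notin I_j^+}\psi_j(\omega)\le N^{-12}.\tag{12}$$
We have $W_1\ge N^{-8}$ everywhere, and $W_1\ge1-N^{-12}$ outside the sets $I_j^+$ with $j$ heavy. Hence
$$-\int\ln W_1\le40\ell J/m+2N^{-12}.\tag{13}$$

To bound $\mathcal S$, let $Q''$ be either $Q$ or $Q'$. Put $f=1-W_{Q''}$ and $t_j=\sup_{I_j^+}f$. On an interval, the supremum of $f$ is at most its mean plus its variation. The sets $I_j^+$ have bounded overlap, and Bernstein's inequality for trigonometric polynomials gives $\int|f'|\le L\int f$. So
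$$\sum_jt_j\le C(m+L)\int f\le C\operatorname{tr}(I-Q'').$$

Now $\min(\mu_j,4\lambda)\le(1-t_j)\mu_j+4\lambda t_j$. On $I_j^+$ we have $(1-t_j)W_0\le W_{Q''}$, and the contribution from outside $I_j^+$ is bounded by (9) and (12). Since $m\ge L/(C\ell)$, we obtain
$$\mathcal S\le\int W_{Q''}\,d\nu+C_2\ell^2v\,\frac{\operatorname{tr}(I-Q'')}{L}+\frac{8v}{N^2},\tag{14}$$
where $C_2$ does not depend on $C_1$. Choose $C_1=8C_2$.

With $Q''=Q$, inequalities (8) and (14) give $\mathcal S\le2v$. With $Q''=Q'$, the negative term in (8) absorbs the term in $k$, because $v\le2$. This gives
$$\mathcal S\le1+5Z^2/L+C\ell^2r/L+16/N^2.\tag{15}$$

By (11) and $\mathcal S\le2v$,
$$\ln\int W_0W_1\,d\nu\le\ln\mathcal S-\frac{\lambda J}{2v}=\ln\mathcal S-\frac{40\ell J}m .$$
The last term cancels the main term of (13). Combining (2), (10), (13) and (15), and then (5) and (6),
$$\ln V(\hat g,\hat\theta)\le C\Big(\frac{Z^2}L+\frac{\ell^2r}L+\frac{\ell r^2}L+\frac\ell N\Big)\le C\Big(\frac{\kappa\ell^8}{\eta R}+\frac{\kappa^2\ell^{11}n^2}{R^2T}\Big).$$
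For a suitable constant in the theorem this is at most $K/2$, and $e^{K/2}\le1+K$. The total failure probability is at most $\eta/2+C/N+C\kappa/R\le\eta$. ∎

### A.4 Theorem 2.3

Write $\|A\|^2=\int|A|^2$.

**The term $1/R$.** Let $u$ and $e$ be independent standard Gaussian white noises, and let $y(t)=\chi u(t-1)+e(t)$. The independent sign $\chi$ is drawn once per record and has mean $\bar\chi=\pm1/(4\sqrt R)$. Given $\chi$, the data are centred Gaussian. Each sign has probability at least $1/4$, so **F2** holds with $\kappa=12$.

A model $(A,B)$ of any order has criterion
$$\|\bar\chi q^{-1}A-B\|^2+(2-\bar\chi^2)\|A\|^2\ge V_n^*+(\bar\chi-b_1)^2,$$
where $V_n^*=2-\bar\chi^2$.

The Kullback–Leibler divergence between the two laws of the data is at most $3R\bar\chi^2=3/16$. By Pinsker's inequality, their total variation distance is less than $1/3$. Under one of them, therefore, $|\bar\chi-b_1|\ge|\bar\chi|$ with probability at least $1/3$. The relative excess is then at least $1/(32R)$.

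**A family of FIR systems.** Suppose that $n\ge17R$. Put $r=\lfloor(n-1)/(8R)\rfloor\ge2$ and $M=4rR$, and let $0<\delta\le1$.

Let $u$ be centred Gaussian with an even spectral probability measure $\mu$, under which $\cos\omega$ has the arcsine law on $[-\delta,\delta]$. For every symmetric set $D$,
$$\mu(D)\le2(|D|/\delta)^{1/2}.\tag{16}$$
With $\mathcal T_i$ the Chebyshev polynomials, define
$$B_i(q^{-1})=\sqrt2\,q^{-M-1}\,\mathcal T_i\Big(\frac{q+q^{-1}}{2\delta}\Big),\qquad1\le i\le M .$$
These filters have lags between 1 and $n$. They are orthonormal in $L^2(\mu)$, and $|B_i|^2\le2$ on the support of $\mu$. Put
$$y=\sigma\sum_{i=1}^M\xi_iB_iu+e,\qquad\zeta=\frac{(\pi\delta T/2)^r}{r!},\qquad\sigma^2=\frac1{10MN\zeta^2},$$
where $e$ is independent standard Gaussian white noise. For each fixed $\xi$, **F1** and **F2** hold and $V_n^*=1$. Give $\xi$, which is common to all records, a standard Gaussian prior.

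Let $\Phi$ be the $N\times M$ matrix of the values $B_iu(t)$ in all records. Let $P$ project each record onto the span of the sequences $t^j\cos(\pi t/2)$ and $t^j\sin(\pi t/2)$, $0\le j<r$. Its rank is at most $M/2$.

The support of $\mu$ lies within $\pi\delta/2$ of $\pm\pi/2$. Taylor expansion of $e^{i\omega t}$ at these two points gives $E\|(I-P)\Phi\|_F^2\le MN\zeta^2$. So with probability at least $0.9$,
$$I+\sigma^2\Phi^\top\Phi\preceq2I+\sigma^2\Phi^\top P\Phi .$$
Condition on the data and on $\Phi$. On this event, $\xi$ is Gaussian with covariance at least $\Pi/2$, where $\Pi$ projects onto the kernel of $P\Phi$.

The function $\|\Pi(B_1,\dots,B_M)^\top\|^2$ is at most $2M$ on the support of $\mu$, and its $\mu$-integral is $\operatorname{rank}\Pi\ge M/2$. It is therefore at least $M/4$ on a set of $\mu$-measure at least $1/8$.

The returned model has
$$\hat V=\|A\|^2+\int\Big|\sigma A\sum_i\xi_iB_i-B\Big|^2d\mu .$$
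Since $\|A\|\ge1$, the event $\hat V\le1+K$ requires both that $\|A\|^2\le1+K$ and that the integral is at most $K$. Suppose that, for some $a>0$, every admissible $A$ with $\|A\|^2\le1+K$ satisfies
$$\mu(|A|^2<a)\le1/16.\tag{17}$$
Conditionally, the integral is then the squared norm of a Gaussian vector $G$ whose total variance is
$$\tau\ge\sigma^2Ma/128=a/(1280N\zeta^2).$$
Whatever its mean,
$$P(\|G\|^2\le K)\le e^{1/2}Ee^{-\|G\|^2/(2K)}\le(eK/\tau)^{1/2}.$$

Thus, if (17) holds and $KN\zeta^2/a$ is below a small absolute constant, then $P(\hat V\le1+K)\le0.1+0.5$. For some fixed $\xi$ we then have $P(\hat V>1+K)\ge0.4$. We verify these two conditions in each case.

**Part (i).** If $n\le CR\ell$, then $n^2/(N\ell)\le C$ and the term $1/R$ suffices. Otherwise we may assume $n\ge17R$ and $r\ge\ell$. Take
$$\delta=\frac r{40T},\qquad a=e^{-r},\qquad K=\frac{c_0r^2}T .$$
Then $\zeta\le(e\pi/80)^r\le e^{-2r}$, and $KN\zeta^2/a\le c_0r^2Re^{-3r}\le c_0$.

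Jensen's formula gives $\int\ln|A|^2\ge0$ for monic $A$. If $\|A\|^2\le1+K$, the set $D=\{|A|^2<a\}$ therefore satisfies
$$(r-1)|D|\le\int\big(|A|^2-1-\ln|A|^2\big)\le K .$$
Hence $|D|/\delta\le80c_0$, and (16) gives (17) for small $c_0$. Since $r$ is of order $n/R$, the excess $K$ is of order $n^2/(RN)$. The larger of this bound and $1/(32R)$ proves (i).

**Part (ii).** Let $r'\ge r/2$ be the largest odd integer not exceeding $r$. The formula
$$f(k\sin^2\alpha)=\Big(\frac{\sin r'\alpha}{r'\sin\alpha}\Big)^2$$
defines a polynomial of degree less than $r$. It satisfies $f(0)=1$ and $0\le f(t)\le\min(1,k/(r'^2t))$ for $0<t\le k$. Hence $\sum_{t=1}^kf(t)^2\le2k/r'^2$.

Suppose that a monic $A$ of degree at most $k$ vanishes to order $r$ at $\omega=\pi/2$. Then $\sum_{t=0}^ka_t(-i)^tf(t)=0$, where $a_0=1$. The Cauchy–Schwarz inequality gives $\|A\|^2\ge1+r^2/(8k)$.

Take $K=r^2/(9k)$. The monic $A$ of degree at most $k$ with $\|A\|^2\le1+K$ form a compact set, and none of them vanishes to order $r$ at $\pi/2$. Regard $A$ as a function of frequency. Uniformly on this compact set, the function
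$$x\mapsto\delta^{1-r}A(\pi/2+\delta x),\qquad|x|\le\pi/2,$$
is within $O(\delta)$ of a polynomial of degree less than $r$ whose largest coefficient is bounded away from zero.

By the Remez inequality, the sublevel sets of such polynomials have uniformly small length at small levels. With (16) and the symmetry of $|A|$, this gives (17) for $a=c_1\delta^{2r-2}$ and all small $\delta$. Here $c_1>0$ depends only on $r$ and $k$. Finally, $KN\zeta^2/a=O(\delta^2)$, so a sufficiently small $\delta$ completes the proof. ∎

### A.5 Theorem 3.1

A model in the class has prediction error
$$\epsilon=(\mathsf{DAF}\,y-\mathsf{DB}\,u)/\mathsf G,\qquad\mathsf G=\mathsf{CF}.$$
Put $k=n-3n_0$. Let $Q$ be the orthogonal projection of $\mathbb R^{k+1}$ onto the coefficient vectors of the multiples of $\mathsf G$. Then $\operatorname{tr}(I-Q)\le2n_0\le(k+1)/4$.

The function $W_Q$ equals $|\mathsf G|^2$ times a positive even trigonometric polynomial of degree at most $k$. Stability gives $\int\ln|\mathsf G|^2=0$. By (2), there is a monic $\mathsf H$ of degree at most $k$ such that $W_Q=|\mathsf{GH}|^2\exp\int\ln W_Q$. Since $W_Q\le1$, Lemma A.1 gives
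$$|\mathsf{GH}|^2\le\exp(Cn_0^2\ln n/n).$$

Now $\mathsf{GH}\,\epsilon=\mathsf H(\mathsf{DAF}\,y-\mathsf{DB}\,u)$ is the prediction error of an ARX model of order at most $n$. Taking the infimum over the class proves the first claim.

For the stated $n$ this gives $V_n^*\le(1+K/3)V^{\rm gen}$. Under the stated conditions on $N$ and $R$, Theorem 2.2 contributes a further factor of at most $1+K/3$. The product is at most $1+K$. ∎
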